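\documentclass[conference]{IEEEtran}
\usepackage{times}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}

\newcommand{\LL}{\mathcal{L}}
\newcommand{\FA}{\mathcal{A}}
\newcommand{\norm}[1]{\left\|#1\right\|}
\newcommand{\win}[1]{\langle #1\rangle}

\begin{document}

\title{A Short Proof of a Corrected Translation Theorem\\
for Time Window Temporal Logic}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper revisits the theorem of Vasile, Aksaray, and Belta that translates a
formula of \emph{time window temporal logic} (TWTL) to one deterministic finite
automaton for all feasible relaxations of its deadlines. The theorem is false
for the algorithm that it names, as a word of length three shows. We replace
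the algorithm by a table of six rules and give a short proof of the intended
conclusion. It covers every input that the algorithm admits, i.e., every
formula with negation only on atomic propositions and no disjunction inside a
time window. The original unambiguity hypothesis is not needed. The restriction
on disjunctions can be dropped if infeasible relaxations are also counted, and
cannot be dropped otherwise. The same rules show that the original relaxed
automaton is sound on these inputs, and exact when every hold operator is
directly enclosed in a window.
\end{abstract}

\section{Introduction}

Temporal logics with explicit time bounds describe both the order in which a
system performs its tasks and the time it may spend on them. Time window
temporal logic (TWTL)~\cite{VAB16,VAB17} is such a logic, designed for serial
tasks in robotics. Typical requirements are:
\begin{itemize}
\item[-] remain at $A$ for two steps before time $6$, and then reach $B$ in at
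most three steps;
\item[-] be at $A$ and then leave it, all before time $2$.
\end{itemize}
When a deadline cannot be met, one would like to move it without building a new
automaton. The main theorem of Vasile, Aksaray, and
Belta~\cite[Thm.~VII.1]{VAB16} addresses this need. It asserts that their
translation algorithm returns a deterministic finite automaton (DFA)
$\FA_\infty$ with
\begin{equation}
\label{eq:goal}
\LL(\FA_\infty)=\LL(\phi(\infty)),
\end{equation}
where $\phi(\infty)$ holds on the words that satisfy $\phi$ for some feasible
choice of deadlines. The input $\phi$ must have negation only on atomic
propositions and no disjunction inside a window, and its subformulae must have
unambiguous (prefix-free) languages.

As a statement about that algorithm, the theorem is false, and the second
requirement above is a counterexample (Prop.~\ref{th:counter}). A proof of
Eq.~\eqref{eq:goal} therefore has to change the construction. In this paper, we
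do so and prove Eq.~\eqref{eq:goal} for all the original inputs, with the
original semantics and the original definition of $\phi(\infty)$. We attach two
languages to a formula: the words at whose last symbol it finishes, and the
words on which it has not finished. For each binary operator, these are unions
of terms that mention each operand at most once. The operands have independent
deadlines, so the same equations survive the union over all deadlines. Only the
rule for windows changes.

The only earlier argument for Eq.~\eqref{eq:goal} that we know is the one of
Vasile, Aksaray, and Belta. We quote it, and its numbering, from the February
2016 version~\cite{VAB16}. Its conclusion is still in use~\cite{AVTB23,SAL26},
and a rewriting method is available for the different task of
monitoring~\cite{BH22}. We keep the induction over the formula
from~\cite{VAB16}. The ten procedures used there are replaced by one table, and
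no reasoning about restarts, truncation, or unambiguous concatenation remains.
The only outside facts we use are the textbook constructions on finite automata.

Several ingredients have precedents. Treating success and failure together is
standard for parsing expressions~\cite{Ford04}, a fragment of which is
translated to automata in~\cite{CK17}. That an expression can be evaluated
exactly on sets when each variable occurs once is familiar from interval
arithmetic~\cite{Moore66}. Existentially quantified time bounds are eliminated
in parametric temporal logic~\cite{AELP01} by monotonicity, which is not
available here (Remark~\ref{rem:mono}). The counterexample is the overlap
problem of string matching~\cite{KMP77}.

For formulae with negation only on atomic propositions, our contributions are:
1)~a short proof of Eq.~\eqref{eq:goal} for a corrected construction when no
window contains a disjunction, along with the unrelaxed translation;
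2)~a counterexample to the original algorithm, a proof that its relaxed
automaton is sound, and a class of inputs on which that automaton is exact; and
3)~a proof that Eq.~\eqref{eq:goal} can fail for every DFA once windows contain
disjunctions. We do not treat the annotation trees of~\cite{VAB16} or the
algorithms that use them.

\section{Preliminaries}
\label{sec:prelim}

In this section, we fix the notation for languages and automata. Let $AP$ be a
finite set of atomic propositions and $\Sigma=2^{AP}$. Words are finite,
positions start at $0$, and $\epsilon$ is the empty word. Juxtaposition of
languages denotes concatenation and binds more tightly than set operations.

\begin{definition}[Open language]
A language $L\subseteq\Sigma^*$ is \emph{open} if $\epsilon\notin L$ and
$L\Sigma\subseteq L$. Its \emph{pair} is $(M,F)$, where $M$ is the set of words
of $L$ with no proper prefix in $L$, and $F=\Sigma^*\setminus L$.
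\end{definition}

Every word of an open language has exactly one prefix in $M$, and
\begin{equation}
\label{eq:pair}
L=M\Sigma^*,\qquad M=L\cap F\Sigma .
\end{equation}

We allow nondeterministic finite automata (NFAs) to have several initial states
and $\epsilon$-transitions. Given NFAs with $n_1$ and $n_2$ states, the usual
constructions give NFAs with $n_1+n_2$ states for the union and the
concatenation, and with $n_1n_2$ states for the intersection. The subset
construction turns an NFA with $n$ states into a DFA with at most $2^n$ states,
for the same language or for its complement~\cite{HMU06}.

\section{Time Window Temporal Logic}

We make the following assumption throughout the paper. It is part~(i)
of~\cite[Assump.~1]{VAB16}.

\begin{assumption}
\label{as:neg}
Negation is applied only to atomic propositions and the constant $\top$.
\end{assumption}

Formulae are thus generated by
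\[
\phi::=H^dp\mid\phi_1\wedge\phi_2\mid\phi_1\vee\phi_2\mid
\phi_1\cdot\phi_2\mid[\phi_1]^{[a,b]},
\]
where $p$ is $s$ or $\neg s$ for some $s\in AP\cup\{\top\}$, and $d\ge0$ and
$0\le a\le b$ are integers. The first operator is called \emph{hold}, and $H^0p$
is abbreviated to $p$. The last is called \emph{within}, and $b$ is its
\emph{deadline}.

Let $P\subseteq\Sigma$ be the set of symbols in which $p$ is true. Write
$L_i=\LL(\phi_i)$ for the set of words satisfying $\phi_i$, and $(M_i,F_i)$ for
its pair. The semantics of~\cite[Sec.~III]{VAB16} reads, clause by clause,
\begin{equation}
\label{eq:sem}
\begin{aligned}
\LL(H^dp)&=P^{d+1}\Sigma^*,\\
\LL(\phi_1\wedge\phi_2)&=L_1\cap L_2,\\
\LL(\phi_1\vee\phi_2)&=L_1\cup L_2,\\
\LL(\phi_1\cdot\phi_2)&=M_1L_2,\\
\LL([\phi_1]^{[a,b]})&=(\Sigma^a\Sigma^*L_1\cap\Sigma^{b+1})\,\Sigma^* .
\end{aligned}
\end{equation}
Thus a concatenation switches to $\phi_2$ after the shortest prefix satisfying
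$\phi_1$. A within operator requires $b+1$ symbols and a factor satisfying
$\phi_1$ between positions $a$ and $b$. Each right-hand side is open when $L_1$
and $L_2$ are, so every $\LL(\phi)$ is open. We denote its pair by
$(M(\phi),F(\phi))$. An infinite word satisfies $\phi$ when one of its finite
prefixes does, so finite words suffice.

The \emph{time bound} $\norm{\phi}$ equals $d$ for $H^dp$, $b$ for
$[\phi_1]^{[a,b]}$, $\max(\norm{\phi_1},\norm{\phi_2})$ for a conjunction or
disjunction, and $\norm{\phi_1}+\norm{\phi_2}+1$ for a concatenation. Induction
on Eq.~\eqref{eq:sem} gives at once
\begin{equation}
\label{eq:length}
|w|\ge\norm{\phi}+1\quad\text{if $w\in\LL(\phi)$ and $\phi$ has no $\vee$.}
\end{equation}

\section{Temporal Relaxation}

In this section, we recall how deadlines are relaxed.

\begin{definition}[Relaxation]
A \emph{relaxation} of $\phi$ is obtained by replacing the deadline of each
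occurrence of a within operator $[\ ]^{[a,b]}$ by an arbitrary integer that is
at least $a$. A formula is \emph{feasible} if $b-a\ge\norm{\phi_1}$ for each of
its subformulae $[\phi_1]^{[a,b]}$. The language $\LL(\phi(\infty))$ is the
union of $\LL(\psi)$ over the feasible relaxations $\psi$ of $\phi$.
\end{definition}

These are Defs.~IV.1, IV.2 and VI.4 of~\cite{VAB16}, with feasibility as
spelled out in Remark~IV.1 there. Feasible relaxations always exist: choose
large enough deadlines from the inside out.

\begin{definition}[DFW form~\cite{VAB16}]
A formula is in \emph{disjunction-free within} (DFW) form if no disjunction
occurs inside a within operator.
\end{definition}

The translation algorithm~\cite[Alg.~1]{VAB16} requires its input to be in DFW
form.

\begin{remark}
\label{rem:mono}
Under Eq.~\eqref{eq:sem}, a later deadline need not give a weaker formula. The
word $\{A\}\{B\}\emptyset$ satisfies $[A]^{[0,0]}\cdot B$ but not
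$[A]^{[0,1]}\cdot B$. We therefore work with the whole union, and not with a
limit of large deadlines.
\end{remark}

\section{Properties of TWTL}

In this section, we compute the pair of a formula from the pairs of its
operands.

\begin{table}[h]
\caption{The translation rules.}
\label{tab:rules}
\centering
\footnotesize
\setlength{\tabcolsep}{3pt}
\renewcommand{\arraystretch}{1.35}
\begin{tabular}{|c|l|l|l|}
\hline
 & Operator & $M$ & $F$\\
\hline
1 & $H^dp$ & $P^{d+1}$ & $\Sigma^*\setminus M\Sigma^*$\\
2 & $\wedge$ & $(M_1\cap M_2\Sigma^*)\cup(M_1\Sigma^*\cap M_2)$ & $F_1\cup F_2$\\
3 & $\vee$ & $(M_1\cap F_2\Sigma)\cup(F_1\Sigma\cap M_2)$ & $F_1\cap F_2$\\
4 & $\cdot$ & $M_1M_2$ & $F_1\cup M_1F_2$\\
\hline
5 & $[\ ]^{[a,b]}$ & $\Sigma^a\Sigma^*M_1\Sigma^*\cap\Sigma^{b+1}$
  & $\Sigma^*\setminus M\Sigma^*$\\
6 & $[\ ]^{[a,b]}$, relaxed & $\Sigma^a\Sigma^*M_1\Sigma^*$ & $\Sigma^*$\\
\hline
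\end{tabular}
\end{table}

\begin{proposition}
\label{th:rules}
Let $L_1$ and $L_2$ be open languages with pairs $(M_1,F_1)$ and $(M_2,F_2)$.
The pairs of the five right-hand sides of Eq.~\eqref{eq:sem} are given by rows
1--5 of Table~\ref{tab:rules}.
\end{proposition}
\begin{proof}
In rows 1 and 5, the language is $X\Sigma^*$, where $X$ is the entry in column
$M$. All words of $X$ have the same length, so $M=X$.

In rows 2 and 3, De Morgan's laws give $F$. By Eq.~\eqref{eq:pair}, $M$ is,
respectively,
\[
L_1\cap L_2\cap(F_1\Sigma\cup F_2\Sigma),\qquad
(L_1\cup L_2)\cap F_1\Sigma\cap F_2\Sigma .
\]
Distribute, and substitute $L_i\cap F_i\Sigma=M_i$ and $L_i=M_i\Sigma^*$.

In row 4, words of $F_1$ are not in $M_1L_2$. Any other word factors uniquely as
$uv$ with $u\in M_1$. It lies in $M_1L_2$ exactly when $v\in L_2$. Hence it lies
in $F$ exactly when $v\in F_2$, and in $M$ exactly when $v\in M_2$.
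\end{proof}

\section{Automata Construction}

In this section, we state the corrected translation and prove the main theorem.

\subsection{Construction Algorithm}

Evaluate Table~\ref{tab:rules} from the leaves of $\phi$ to its root, using the
constructions of Sec.~\ref{sec:prelim}. Return a DFA for $M\Sigma^*$, where
$(M,F)$ is the value at the root. If row~5 is used for the within operators, we
call the result $\FA$. If row~6 is used, we call it $\FA_\infty$ and write
$(M_\infty(\phi),F_\infty(\phi))$ for the value at the root. Row~6 does not
mention $b$, so $\FA_\infty$ does not depend on the deadlines.

The automata of~\cite{VAB16} stop at the first accepted prefix. To obtain that
format, delete the transitions leaving the accepting states and merge these
states.

\subsection{Correctness}

\begin{theorem}
\label{th:main}
Let $\phi$ satisfy Assump.~\ref{as:neg}. Then:
\begin{enumerate}
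\item[(i)] $\LL(\FA)=\LL(\phi)$;
\item[(ii)] $\LL(\FA_\infty)$ is the union of $\LL(\psi)$ over all relaxations
$\psi$ of $\phi$, feasible or not;
\item[(iii)] if $\phi$ is in DFW form, $\LL(\FA_\infty)=\LL(\phi(\infty))$.
\end{enumerate}
\end{theorem}
\begin{proof}
Part (i) follows from Prop.~\ref{th:rules} and Eq.~\eqref{eq:pair}.

Let $R(\phi)$ be the set of all relaxations in case (ii), and the set of
feasible ones in case (iii). It is nonempty. We show by induction on $\phi$ that
\begin{equation}
\label{eq:claim}
M_\infty(\phi)=\bigcup_{\psi\in R(\phi)}M(\psi),\quad
F_\infty(\phi)=\bigcup_{\psi\in R(\phi)}F(\psi).
\end{equation}
Appending $\Sigma^*$ to the first identity then proves the theorem.

\emph{Hold.} Here $R(\phi)=\{\phi\}$.

\emph{Binary operators.} If $\phi=\phi_1\otimes\phi_2$, then $R(\phi)$ consists
of all $\psi_1\otimes\psi_2$ with $\psi_1\in R(\phi_1)$ and
$\psi_2\in R(\phi_2)$. For nonempty families of languages,
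\[
\bigcup_{i,j}(X_i\circ Y_j)=\Big(\bigcup_iX_i\Big)\circ\Big(\bigcup_jY_j\Big)
\]
when $\circ$ is union, intersection, or concatenation. Each entry in rows 2--4
is a union of terms that are built by these operations and mention each operand
at most once. Its union over $\psi_1,\psi_2$ is therefore the same entry,
evaluated on the unions for $\phi_1$ and $\phi_2$. With the induction
hypothesis, this is Eq.~\eqref{eq:claim}.

\emph{Within.} If $\phi=[\phi_1]^{[a,b]}$, then $R(\phi)$ consists of all
$\psi=[\psi_1]^{[a,c]}$ with $\psi_1\in R(\phi_1)$ and $c\ge c_0$. Here $c_0=a$
in case (ii), and $c_0=a+\norm{\psi_1}$ in case (iii). Fix $\psi_1$ and put
$W=\Sigma^a\Sigma^*M(\psi_1)\Sigma^*$. Every word of $W$ has length at least
$c_0+1$. In case (ii) this holds because $\epsilon\notin M(\psi_1)$. In case
(iii) it holds by Eq.~\eqref{eq:length}, because $\psi_1$ has no disjunction.
Hence the sets $M(\psi)=W\cap\Sigma^{c+1}$, $c\ge c_0$, have union $W$. The
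union over $\psi_1$ is then $\Sigma^a\Sigma^*M_\infty(\phi_1)\Sigma^*$. Finally,
any word $w$ lies in $F(\psi)$ once $c\ge|w|$, so the sets $F(\psi)$ have union
$\Sigma^*$. These are the entries of row~6.
\end{proof}

Parts (iii) and (i) are the conclusions of Thms.~VII.1 and VII.2
of~\cite{VAB16}, without the unambiguity hypothesis. Their proof is now
complete and uses nothing that follows.

\subsection{Complexity}

Let $|\phi|$ be the number of operators of $\phi$, and let $k$ be the largest of
its hold durations $d$ and lower bounds $a$. Both languages in row~1 have NFAs
with $d+2$ states. Suppose that the languages of the operands have NFAs with at
most $n_1$ and $n_2$ states. Then rows 2--4 need at most $6n_1n_2$ states, and
row~6 needs at most $n_1+a+2\le(k+3)n_1$. By induction, $M_\infty(\phi)$ has an
NFA with at most $n=(k+6)^{|\phi|}$ states. A single subset construction gives
$\FA_\infty$ with at most $2^{n+1}$ states, whatever the deadlines.

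This bound is larger than the estimates in~\cite[Sec.~VII]{VAB16}, and some
increase is unavoidable. Let $\phi=[A\cdot H^d\neg B\cdot B]^{[0,b]}$, for which
the original algorithm produces $d+4$ states. Take two words of length $d+2$
over $\{\emptyset,\{A\}\}$ that differ at position $i$, and append
$\emptyset^i\{B\}$ to both. Exactly one of the results satisfies $\phi(\infty)$,
and no proper prefix of either does. Every correct DFA, in either format, thus
has at least $2^{d+2}$ states.

\section{Case Studies}

In this section, we examine the original algorithm, first where it fails and
then where it works. We end with the limits of Thm.~\ref{th:main}.

\subsection{The Restart Algorithm}

We call the relaxed form of~\cite[Alg.~1]{VAB16} the \emph{restart algorithm}.
It builds DFAs with partial transition functions and one final state, which has
no outgoing transitions. A hold becomes a chain of $d+1$ transitions. For
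$\wedge$ and $\vee$, the two automata run in parallel until both, respectively
one, have reached the final state. For a concatenation, the final state of the
first automaton is identified with the initial state of the second. For a within
operator, each missing transition out of a non-final state is directed to the
initial state, and a delay of $a$ steps is put in front.

Let $K(\phi)$ be the accepted language and $J(\phi)=K(\phi)\Sigma^*$. Since
these automata stop on acceptance, we ask only that
$J(\phi)=\LL(\phi(\infty))$, which is implied by Eq.~\eqref{eq:goal}.

\begin{proposition}
\label{th:counter}
For $\phi=[A\cdot\neg A]^{[0,2]}$, we have $J(\phi)\ne\LL(\phi(\infty))$.
\end{proposition}
\begin{proof}
Take $AP=\{A\}$, and write $1=\{A\}$ and $0=\emptyset$. The formula is feasible,
and the word $110$ satisfies it. The restart algorithm starts from the chain
$s_0\xrightarrow{1}s_1\xrightarrow{0}s_2$ and adds $s_0\xrightarrow{0}s_0$ and
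$s_1\xrightarrow{1}s_0$. The run on $110$ is $s_0s_1s_0s_0$, which never visits
$s_2$.
\end{proof}

This formula meets the hypotheses of~\cite[Thm.~VII.1]{VAB16}. It satisfies
Assump.~\ref{as:neg} and is in DFW form. No nonempty open language is
prefix-free, so the unambiguity hypothesis must refer to the words at which the
subformulae finish. These form the prefix-free sets $\{1\}$, $\{0\}$, $\{10\}$
and $\{100,101,010,110\}$. If a window is taken to finish together with its
operand, the last set becomes $\{10,010,110\}$, which is also prefix-free.
Table~\ref{tab:rules} gives the correct relaxed language, $\Sigma^*10\Sigma^*$.

\subsection{Guarded Formulae}

Call a formula \emph{guarded} if each hold in it is the immediate operand of a
within operator. The specification used for the construction and synthesis case
studies in~\cite{VAB16} is guarded.

\begin{proposition}
\label{th:old}
Let $\phi$ satisfy Assump.~\ref{as:neg} and be in DFW form. Then
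$J(\phi)\subseteq\LL(\phi(\infty))$, with equality if $\phi$ is guarded.
\end{proposition}
\begin{proof}
See App.~\ref{app:old}.
\end{proof}

\subsection{Limits of the Theorem}

One may try to remove DFW form from Thm.~\ref{th:main}(iii). One may also try to
change the semantics so that a window finishes as soon as its operand does, as
it does in the restart algorithm. This \emph{early semantics} replaces
$\Sigma^{b+1}$ in Eq.~\eqref{eq:sem} by the set of words of length at most
$b+1$. In neither case can any construction satisfy Eq.~\eqref{eq:goal}.

\begin{proposition}
\label{th:limits}
Under Assump.~\ref{as:neg}, the language $\LL(\phi(\infty))$ is not regular
(i)~for some $\phi$ that is not in DFW form, with the semantics of
Eq.~\eqref{eq:sem}; and (ii)~for some $\phi$ in DFW form, with the early
semantics.
\end{proposition}
\begin{proof}
See App.~\ref{app:limits}.
\end{proof}

\begin{remark}
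One could instead redefine $\phi(\infty)$ by erasing the deadlines, so that the
last clause of Eq.~\eqref{eq:sem} becomes $\Sigma^a\Sigma^*L_1$. A DFA is then
read off from Eq.~\eqref{eq:sem} and $M_1=L_1\setminus L_1\Sigma$.
Prop.~\ref{th:counter} refutes the restart algorithm under this reading too.
\end{remark}

\section{Conclusion}

In this paper, we proved that a TWTL formula in DFW form, with negation only on
atomic propositions, has a deadline-independent DFA for the union of its
feasible relaxations. The proof writes the semantics as equations for two
languages and takes the union of each equation over the deadlines. The original
restart algorithm does not always produce such a DFA. On these inputs it is
nevertheless sound, and it is exact for guarded formulae.

\section{Appendices}

\subsection{Proof of Prop.~\ref{th:old}}
\label{app:old}
\begin{proof}
Write $J,K$ for the languages of $\phi$, and $J_i,K_i$ for those of its
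operands. The language $K$ is prefix-free and does not contain $\epsilon$, so
$J$ is open with pair $(K,\Sigma^*\setminus J)$. For hold, $\wedge$, $\vee$ and
concatenation, the algorithm gives $J=P^{d+1}\Sigma^*$, $J_1\cap J_2$,
$J_1\cup J_2$ and $K_1J_2$. By Prop.~\ref{th:rules}, these pairs obey rows 1--4.
For a within operator,
\begin{equation}
\label{eq:sandwich}
\Sigma^aJ_1\subseteq J\subseteq\Sigma^a\Sigma^*J_1 .
\end{equation}
The first inclusion comes from the runs with no restart. For the second, the
part of an accepting run after the delay and the last restart is an accepting
run of the operand.

Rows 2--4 are monotone in their arguments, and the second inclusion bounds the
pair of a within operator by row~6. By induction,
$K\subseteq M_\infty(\phi)$ and $\Sigma^*\setminus J\subseteq F_\infty(\phi)$.
Thm.~\ref{th:main}(iii) now gives $J\subseteq\LL(\phi(\infty))$.

For guarded $\phi$, we show by induction that $\Sigma^*J=J$ and that
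$\LL(\psi)\subseteq J$ for every relaxation $\psi$. For a within operator, both
properties follow from $J=\Sigma^a\Sigma^*J_1$. If the operand is $H^dp$, this
identity holds because the state counts the trailing symbols from $P$ read since
the delay, until the count reaches $d+1$. Otherwise the operand is guarded, so
$\Sigma^*J_1=J_1$, and the identity follows from Eq.~\eqref{eq:sandwich}. For the
binary operators, $J$ is $J_1\cap J_2$, $J_1\cup J_2$, or
$K_1J_2=K_1\Sigma^*J_2=J_1J_2$. Both properties pass to these languages, since
$\LL(\psi_1\cdot\psi_2)\subseteq\LL(\psi_1)\LL(\psi_2)$.
\end{proof}

\subsection{Proof of Prop.~\ref{th:limits}}
\label{app:limits}
\begin{proof}
In each part we give words of the form $w=u_it_j$, for $i,j\ge1$, that satisfy
$\phi(\infty)$ exactly when $i>j$. For $i>j$, the suffix $t_j$ then separates
$u_i$ from $u_j$, so a DFA would need a different state for every $u_i$. Capital
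letters in the formulae are distinct atomic propositions.

(i) Write $\win{\psi}_m$ for $[\psi]^{[0,m-1]}$, a window of $m\ge1$ symbols.
Consider the relaxations
\begin{align*}
\theta&=(A\cdot\win{\top}_x\cdot\neg B)\vee(C\cdot\win{\top}_y\cdot\neg D),\\
\chi&=\win{\top}_z\vee\big(\win{\theta}_c\cdot(\top\vee H^1\neg\top)\big),\\
\phi&=\win{S\cdot\chi\cdot X}_e\cdot Y .
\end{align*}
Feasibility means $c\ge\max(x,y)+2$ and $e\ge\max(z,c+2)+2$. Let $n=i+j+1$ and
\begin{align*}
v&=v_0\cdots v_n=\{A,C\}\,\emptyset^{i-1}\{A\}\{B\}\,\emptyset^{j-1}\{D\},\\
w&=\{S\}\,v\,\emptyset\,\emptyset\,\{X\}\{Y\}.
\end{align*}

Suppose that $w$ satisfies a feasible relaxation. The position of $Y$ forces
$e=n+5$, and so $c\le n+1$. The positions of $S$ and $X$ force
$v\emptyset\emptyset\in M(\chi)$. Hence $v$ does not satisfy $\win{\theta}_c$,
since otherwise the shorter word $v\emptyset$ would satisfy $\chi$. Thus no
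factor of $v_0\cdots v_{c-1}$ satisfies $\theta$. The factors starting at $0$
show that $B\in v_{x+1}$ and $D\in v_{y+1}$. Therefore $x=i$, $y=n-1$, and
$c=n+1$. If $2i+1\le n$, the factor $v_i\cdots v_{2i+1}$ would satisfy $\theta$.
So $2i+1>n$, i.e., $i>j$.

Conversely, let $i>j$. Take these values of $x,y,c$, together with $z=n+3$ and
$e=n+5$. They are feasible. A factor of $v$ satisfying $\theta$ would have to
start at $0$ or $i$, and none does. Hence $v\emptyset\emptyset\in M(\chi)$, and
$w$ satisfies the relaxation.

(ii) Let $\phi=[A\cdot[B]^{[0,x]}]^{[0,y]}\cdot C$ and
\[
w=\{A\}\,\emptyset^i\{B\}\{A\}\,\emptyset^j\{B\}\{C\}.
\]
The word satisfies $\phi$ exactly when the outer window finishes at the second
$B$. This requires $y$ to reach that position. It then requires $x<i$, or the
window would finish at the first $B$. The attempt from the first $A$ thus fails,
and the one from the second must succeed, so $j\le x$. Hence $i>j$. Conversely,
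if $i>j$, then $x=j$ and a large $y$ give a feasible relaxation that $w$
satisfies.
\end{proof}

\end{document}
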